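# Group exponential penalized estimation with many responses: when inference after selection needs no adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic normality of the group exponential (GEXP) penalized estimator in multivariate linear regression has been derived from variable selection consistency, and hence from a lower bound on the signals. This paper asks whether a large number $p$ of responses can replace that bound. For normal errors, it can. The selected set, the shrinkage weights and the tuning parameters chosen by the EGCV criterion depend on the least squares fit only through a Gram matrix. We show that the total variation distance from independence between this matrix and the noise of one given response has order $\min\{1,\sqrt{dh}\}$. Here $d$ is the rank of the explanatory matrix and $h$ is the leverage of that response among all responses. The upper and lower bounds match for sparse models with a well-conditioned error covariance matrix. For a response with a bounded signal-to-noise ratio and sample size $n$, unadjusted confidence intervals are therefore asymptotically valid given the selected model, right or wrong, if $p/(nd)\to\infty$. For a well-conditioned design and a strongly convex objective function with nonrandom tuning parameters, $p/n\to\infty$ is enough. Neither condition can be weakened.

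**Keywords:** Multivariate linear regression; Group exponential penalty; Post-selection inference; Asymptotic normality; Noncentral Wishart matrix; Stein's method

## 1 Introduction

Let $Y$ be an $n\times p$ matrix of responses and $X$ a nonrandom $n\times k$ matrix of explanatory variables. We consider the model

$$Y=X\Theta^*+\mathcal E\Sigma^{1/2},\tag{1}$$

where $\Theta^*$ is a $k\times p$ coefficient matrix, $\Sigma$ is an unknown positive definite matrix, and the entries of $\mathcal E$ are independent $N(0,1)$ variables. An intercept can be removed by an orthogonal transformation that replaces $n$ by $n-1$, so we omit it. Building on the exponential penalty of [19], Sekino, Oda and Wakaki [15] studied the GEXP estimator, which minimizes

$$Q_n(\Theta)=\frac1{2n}\|Y-X\Theta\|^2+\lambda\sum_{j=1}^k\bigl(1-e^{-\|\theta_j\|/a}\bigr).\tag{2}$$

Here $\theta_j$ is the $j$-th row of $\Theta$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\lambda,a>0$ are tuning parameters. They compute the estimator by group coordinate descent (GCD) and tune it by the EGCV criterion [11].

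A distinctive feature of [15] is that $p/n$ may tend to infinity. Its asymptotic normality theorem, however, excludes that regime. More importantly, the theorem rests on selection consistency, for which every nonzero row of $\Theta^*$ is assumed to be much longer than $\sqrt{pk/n}$. When $p>n$, this rules out any variable that affects only a few responses with bounded coefficients. For a single response, a signal condition cannot simply be dropped, since penalized estimators have non-normal limits near the selection threshold [13].

Several methods give valid inference without selection consistency. In [4], intervals are widened by a factor whose order lies between $\sqrt{\log k}$ and $\sqrt k$ for designs of full rank. In [8, 20], the selection event is characterized and conditioned on. In [17, 22], selection is randomized, and [12] develops a randomized method for multi-task regression. Debiasing for prespecified multi-task coefficients is treated in [2]. All of these methods modify the selection or the inference. Unadjusted intervals are justified in [21] when the selected set is asymptotically nonrandom.

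This paper asks whether the noise in the other responses already supplies enough randomization. We make two contributions.

- We determine the order of the dependence between the noise of one response and the Gram matrix on which selection is based (Theorem 1). The upper bound needs no lower bound on the signals, no condition on $X$, and no convexity of (2). It covers the actual output of GCD with EGCV tuning, converged or not, and it allows the selected set to remain random in the limit.
- For a well-conditioned design, the convexity condition of [15] with a margin reduces the required number of responses from $p\gg nk$ to $p\gg n$ (Theorem 2 and Corollary 1). Both requirements are sharp for GEXP selection itself (Theorem 3).

Three earlier ideas are close to Theorem 1. First, when $\Theta^*=O$ and $\Sigma=I_p$, its upper bound can be obtained from the normal approximation of a uniform vector on a sphere [6]. That argument uses a rotational symmetry which a signal or a general $\Sigma$ destroys. Second, [16] shows that Wishart noise hides any one vector whose norm is at most the noise scale. Our vector can be longer by a factor $\sqrt n$. Its mean may be plainly visible in the Gram matrix, and only its noise is hidden. Third, an entropy bound in the manner of [14] controls the dependence on the selected set on average over independent responses. It does not control a given response or the shrinkage weights. Measuring the effect of selection by a distance from independence is also the approach of [14, 22].

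Section 2 writes the estimator in a linear form and reduces inference to a question of independence. Section 3 gives the bounds, and section 4 shows that the resulting conditions are sharp. Section 5 concludes. The proofs are in the appendices.

## 2 Linear representation of the GEXP estimator

### 2.1 Canonical form

Let $d=\operatorname{rank}(X)\ge1$, and let the columns of the $n\times d$ matrix $U$ be an orthonormal basis of the column space of $X$. Put

$$B=U'Y,\qquad M=U'X\Theta^*,\qquad Y_\perp=(I_n-UU')Y.$$

The rows of $B-M$ are independent $N_p(0,\Sigma)$ vectors, and $Y_\perp$ is independent of $B$. We write $A$ and $\hat A$ for the sets of nonzero rows of $\Theta^*$ and of an estimator $\hat\Theta$, and put $\hat k_0=\#\hat A$. The $j$-th column of $X$ is $x_{(j)}$, and $e_j$ is a standard basis vector.

Let $T$ be a function of $B$. We call $\hat\Theta$ **$T$-linear** if

$$\hat\Theta=\hat LB,\tag{3}$$

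where the $k\times d$ matrix $\hat L$ and the set $\hat A$ are measurable functions of $(T,Y_\perp)$. No continuity is required.

The GCD algorithm of [15] replaces $\theta_j$ by a scalar multiple of

$$g_j=Y'x_{(j)}-\sum_{l\ne j}(x_{(j)}'x_{(l)})\theta_l,$$

and the scalar depends on $g_j$ only through $\|g_j\|$. The EGCV criterion is $\|Y-X\hat\Theta\|^2/\{n(1-\hat k_0/n)^\alpha\}$. These forms lead to the following proposition (see Appendix 1 for the proof).

**Proposition 1.** *The following estimators are $BB'$-linear:*

*(i) the output of the GCD algorithm of [15], started at zero or at the least squares estimator, and run until its stopping rule is met or an iteration limit is reached;*

*(ii) a global minimizer of (2), when one exists, with ties broken by the row norms;*

*(iii) the least squares refit on the set selected by (i) or (ii).*

*In each case, $(\lambda,a)$ may be chosen from a finite grid by the EGCV criterion.*

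### 2.2 Unadjusted inference

Fix a nonrandom vector $v\in\mathbb R^p$, scaled so that $v'\Sigma v=1$. The choice $v\propto e_i$ corresponds to the $i$-th response. Put

$$z=(B-M)v\sim N_d(0,I_d),\qquad \bar\Theta=\hat LM.$$

Then $(\hat\Theta-\bar\Theta)v=\hat Lz$. For the full least squares estimator with $d=k$, the center $\bar\Theta$ is $\Theta^*$. For a refit of full rank, it is the usual post-selection target

$$\bar\Theta_{\hat A}=(X_{\hat A}'X_{\hat A})^{-1}X_{\hat A}'X\Theta^*$$

of [4], which equals $\Theta^*_{\hat A}$ when $\hat A\supseteq A$. For the GEXP estimator, it is a ridge-shrunken version of this target.

Unadjusted inference treats $\hat L$ as fixed. For $w\in\mathbb R^k$ and $d<n$, it refers

$$t=\frac{w'(\hat\Theta-\bar\Theta)v}{\hat\sigma\|\hat L'w\|},\qquad \hat\sigma^2=\frac{\|Y_\perp v\|^2}{n-d},\tag{4}$$

to the standard normal distribution. Since $t$ does not depend on the length of $v$, this requires no knowledge of $\Sigma$.

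Let $d_{TV}$ denote the total variation distance and $\mathcal L$ a law. We measure the dependence between $z$ and $T$ by

$$\Delta(T)=d_{TV}\{\mathcal L(z,T),\mathcal L(z)\otimes\mathcal L(T)\}=E\bigl[d_{TV}\{\mathcal L(z\mid T),N_d(0,I_d)\}\bigr].$$

The next lemma explains its role (see Appendix 1 for the proof).

**Lemma 1.** *If $\hat\Theta$ is $T$-linear, then*

$$E\Bigl[d_{TV}\bigl\{\mathcal L((\hat\Theta-\bar\Theta)v\mid T,Y_\perp),\,N_k(0,\hat L\hat L')\bigr\}\Bigr]\le\Delta(T).$$

*Suppose also that $d<n$. Let a vector $w$ and an event $\Omega$ be determined by $(T,Y_\perp)$, with $P(\Omega)>0$ and $\hat L'w\ne0$ on $\Omega$. Then*

$$d_{TV}\{\mathcal L(t\mid\Omega),N(0,1)\}\le\frac{\Delta(T)+\sqrt{2/(n-d)}}{P(\Omega)}.$$

A typical choice is $w=e_j$ and $\Omega=\{j\in\hat A\}$. The first inequality concerns all $k$ coefficients of the response jointly. It conditions on the whole selected model, however many models are plausible.

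## 3 Theoretical properties of the GEXP estimator after selection

### 3.1 Arbitrary designs and tuning parameters

Put $u=\Sigma v$, $y=Bu$, $\mu=Mu$ and

$$K=E[B\Sigma B']=M\Sigma M'+\operatorname{tr}(\Sigma^2)I_d.$$

We define the **leverage of the response** by

$$h=E[y'K^{-1}y]=\mu'K^{-1}\mu+(u'\Sigma u)\operatorname{tr}(K^{-1}).\tag{5}$$

For $\Sigma=I_p$ and $v=e_i$, this is the population counterpart of the $i$-th diagonal entry of the hat matrix $B'(BB')^{-1}B$. We also use

$$\sigma_1=\lambda_{\max}(\Sigma),\qquad r=\frac{\operatorname{tr}(\Sigma^2)}{\sigma_1^2},\qquad \omega=\frac{u'\Sigma u}{\|u\|^4}.$$

The number $r$ is an effective number of responses, and $r\to\infty$ is the non-strongly spiked eigenvalue model of [1]. The number $\omega$ lies between 1 and the condition number of $\Sigma$. It equals 1 if $v$ is an eigenvector of $\Sigma$. Our main result is the following (see Appendices 2 and 3 for the proof).

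**Theorem 1.** *There are absolute constants $C_0,C,c>0$ such that the following hold for all $X$, $\Theta^*$, $\Sigma$ and $v$.*

*(i) If $r\ge C_0d$, then*

$$\Delta(BB')\le C\sqrt{dh}+Ce^{-cr}.$$

*(ii) If $d\ge3$ and $\operatorname{rank}(X\Theta^*)\le d/2$, then*

$$\Delta(BB')\ge c\,\omega^{-3/2}\min\{1,\sqrt{dh}\}.$$

The rank condition in (ii) holds whenever $\#A\le d/2$. Along any sequence that satisfies the assumptions of (ii), with $r/d\to\infty$ and $\omega$ bounded, we obtain

$$\Delta(BB')\to0\iff dh\to0.$$

Thus asymptotic independence is governed by the share of the signal and noise that belongs to the response of interest. Weak rows of $\Theta^*$ are no obstacle, and $k>n$ is allowed.

### 3.2 Strongly convex objective functions

The factor $d$ in Theorem 1 arises because $BB'$ contains all inner products between the rows of $B$. Under the following conditions, the GEXP estimator is determined by $k$ norms, and this factor can be removed.

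- (C1) The eigenvalues of $n^{-1}X'X$ lie in $[C_1,C_2]$ for some constants $C_1,C_2>0$.
- (C2) The tuning parameters are nonrandom, and $\lambda a^{-2}\le(1-\delta)C_1$ for some constant $\delta\in(0,1)$.

Condition (C1) is the design condition of [15], and it implies $d=k$. Condition (C2) is the convexity condition of their Proposition 1, with a margin. Let $\hat\Theta$ be the unique minimizer of (2), and put

$$f_j=\frac{nC_1\hat\theta_j+(Y-X\hat\Theta)'x_{(j)}}{\sqrt{nC_1}},\qquad T_0=(\|f_1\|,\dots,\|f_k\|),\qquad \tilde h=E\Bigl[\sum_{j=1}^k\frac{(f_j'u)^2}{f_j'\Sigma f_j}\Bigr].$$

The vector $f_j$ is a rescaled variant of the GCD vector $g_j$. We have the following bound (see Appendix 4 for the proof).

**Theorem 2.** *Under (C1) and (C2), the GEXP estimator and its least squares refit are $T_0$-linear. For all $\Theta^*$, $\Sigma$ and $v$,*

$$\Delta(T_0)\le C\left[\min\Bigl\{h+\tilde h,\ \frac{\|\mu\|^2}{\operatorname{tr}(\Sigma^2)}\Bigr\}+\frac kr\right]^{1/2},$$

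*where $C$ depends only on $C_1/C_2$ and $\delta$.*

The proof uses only that the penalty is nondecreasing and concave and that its derivative is $(1-\delta)C_1$-Lipschitz. Under that restriction, it also covers the group LASSO, group SCAD and group MCP.

### 3.3 The required number of responses

To express the bounds in terms of $n$, $k$ and $p$, we add two conditions.

- (C3) The eigenvalues of $\Sigma$ are bounded away from zero and infinity.
- (C4) $\|X\Theta^*u\|^2=O(n)$.

For diagonal $\Sigma$ and $v\propto e_i$, condition (C4) says that the $i$-th response has a bounded signal-to-noise ratio. It is an upper bound, and it places no restriction on the other responses. The two theorems give the following corollary (see Appendix 5 for the proof).

**Corollary 1.** *Suppose that (C3) holds. In the statements about $T_0$, suppose also that (C1) and (C2) hold.*

*(i) Under (C4), $\Delta(BB')=O(\sqrt{nd/p})$ and $\Delta(T_0)=O(\sqrt{n/p})$.*

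*(ii) Uniformly in $\Theta^*$, the averages of $\Delta(BB')$ and $\Delta(T_0)$ over the $p$ responses are $O(d/\sqrt p)$ and $O(\sqrt{k/p})$, respectively.*

In particular, for fixed $k$, the regime $p/n\to\infty$ of [15] suffices for unadjusted inference after the complete procedure, including EGCV tuning.

The strongly spiked covariance matrices allowed in [15] behave differently. Let $\Sigma=(1-\varrho)I_p+\varrho1_p1_p'$ with $\varrho\in(0,1)$ fixed, and let $p\to\infty$. For $v=e_1$, we have $\omega\to1/\varrho$ and $u'\Sigma u/\operatorname{tr}(\Sigma^2)\to\varrho$. Under the assumptions of Theorem 1 (ii), both $h$ and $\Delta(BB')$ then stay away from zero. On the other hand, Corollary 1 (i) still holds for contrasts with $v'1_p=0$. Indeed, the common factor is independent of $z$. Conditioning on it absorbs it into $M$, leaves $\mu$ unchanged, and replaces $\Sigma$ by $(1-\varrho)I_p$.

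## 4 Sharpness for GEXP selection

Theorem 1 (ii) with $\Theta^*=O$ and $\Sigma=I_p$ shows that the rate $d/\sqrt p$ in Corollary 1 is attained. We now show that the other three conditions are needed even if we condition only on the selected set, or do not condition at all. Let $\hat A$ be selected by a global minimizer of (2), and let $\tilde\Theta=(\tilde\theta_{ji})$ be the least squares refit (see Appendix 6 for the proof).

**Theorem 3.** *Let $\Sigma=I_p$, $v=e_1$, $\lambda a^{-2}=1/2$ and $n\to\infty$.*

*(i) Let $X'X=nI_k$, $\Theta^*=e_1e_1'$, $n\lambda^2a^{-2}=n+p$ and $p/n\to\tau\in[0,\infty)$. Then $P(1\in\hat A)\to1/2$ and*

$$P(\tilde\theta_{11}>\theta^*_{11}\mid1\in\hat A)\to\frac12+\frac1\pi\arcsin\sqrt{\frac2{2+\tau}}.$$

*(ii) Let $X'X=nI_k$, $\Theta^*=O$, $n\lambda^2a^{-2}=p$, $k\to\infty$ and $k/p\to\nu\in(0,\infty)$. Then the standardized chi-square statistic of the selected variables satisfies*

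$$\frac{n\|\tilde\Theta v\|^2-\hat k_0}{(2\hat k_0)^{1/2}}\xrightarrow{d}N\bigl(\sqrt{\nu/\pi},1\bigr).$$

*(iii) Let $d\le n/2$, $p/n\to\infty$, $nd/p\to\nu\in(0,\infty)$ and $n\lambda^2a^{-2}=p/4$. There are designs of rank $d$ with $k=2d-1$, coefficient matrices satisfying (C4), and nonrandom vectors $w$ such that the statistic (4) of the refit satisfies*

$$t\xrightarrow{d}N\bigl(\sqrt{2\nu/\pi},1\bigr).$$

The example in (i) also shows that our results cannot be obtained by deleting the response of interest. Suppose instead that $n\ll p\ll n^2$. Variable 1 is still selected with probability tending to $1/2$. If response 1 is deleted, that probability tends to zero, because $P(\chi^2_{p-1}>n+p)\to0$. Response 1 is therefore the reason the variable is selected. Nevertheless, by Corollary 1, its unadjusted interval for $\theta^*_{11}$ is asymptotically valid given the selection.

## 5 Conclusion

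With many responses, asymptotic normality after GEXP selection does not require selection consistency. For procedures based on the Gram matrix, the dependence between selection and the noise of one response is governed by $dh$. With a bounded signal-to-noise ratio, this gives the requirement $p\gg nd$. A well-conditioned design and a strongly convex objective function reduce it to $p\gg n$, and both requirements are sharp.

The results assume normal errors and a response direction fixed in advance. The center of the normal approximation is $\bar\Theta$, so they remove the effect of selection on the noise, but not shrinkage bias or omitted variable bias. Theorem 2 covers neither EGCV tuning nor nonconvex objective functions. We do not know whether $p\gg n$ suffices in those cases under (C1) when $k\to\infty$.

## Appendix 1: Proofs of Proposition 1 and Lemma 1

We begin with Proposition 1. Note that $X'Y=X'UB$. If the current GCD iterate is $LB$, then $g_j=B'l$ for a vector $l$ determined by $L$, and $\|g_j\|^2=l'BB'l$. By induction, every iterate has the form (3). The row norms, the stopping rule, the largest grid value (which is determined by the norms $\|Y'x_{(j)}\|$), and

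$$\|Y-XLB\|^2=\|Y_\perp\|^2+\|(I_d-U'XL)B\|^2$$

are all functions of $(BB',Y_\perp)$. This proves (i), including the EGCV choice.

A minimizer of (2) with support $S$ satisfies

$$\{X_S'X_S+n\operatorname{diag}(\kappa_j)_{j\in S}\}\hat\Theta_S=X_S'UB,\qquad \kappa_j=\frac{\lambda e^{-\|\hat\theta_j\|/a}}{a\|\hat\theta_j\|}>0.$$

Hence it has the form (3), with $\hat L$ determined by its row norms. Two matrices $B$ with the same Gram matrix differ by an orthogonal factor on the right. That factor maps minimizers to minimizers and preserves row norms, which proves (ii). Statement (iii) follows because the matrix $\hat L$ of the refit is determined by $\hat A$.

For Lemma 1, independence of $B$ and $Y_\perp$ gives $\mathcal L(z\mid T,Y_\perp)=\mathcal L(z\mid T)$. Multiplication by $\hat L$ cannot increase the total variation distance, so the first inequality follows.

Replacing $z$ by an independent copy changes the probability of any event in $(z,T,Y_\perp)$ by at most $\Delta(T)$. After this replacement, $t$ is conditionally $N(0,\hat\sigma^{-2})$. Comparing densities gives

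$$d_{TV}\{N(0,\hat\sigma^{-2}),N(0,1)\}\le1-\min\{\hat\sigma,\hat\sigma^{-1}\}\le|\hat\sigma^2-1|.$$

Since $E|\hat\sigma^2-1|\le\sqrt{2/(n-d)}$, the second inequality follows. □

## Appendix 2: A bound by integration by parts

We cancel a change in $z$ by a change in the remaining noise and then integrate by parts. This device is standard in Malliavin calculus [10], as is its combination with Stein's equation [9]. The work specific to our problem is the construction of the cancelling directions in Appendices 3 and 4. Here and in Appendix 3, $\lesssim$ hides an absolute constant.

Put $\Sigma_0=\Sigma-uu'$. Then $O\preceq\Sigma_0\preceq\Sigma$ and $\Sigma_0v=0$. We may represent $(z,B)$ by

$$B=M+zu'+\Xi\Sigma_0^{1/2},\tag{6}$$

where $\Xi$ is a $d\times p$ standard normal matrix independent of $z$. The map $(z,\Xi)\mapsto B$ is $\sigma_1^{1/2}$-Lipschitz, because $uu'+\Sigma_0=\Sigma$. We write $\nabla_\Xi$ for the Jacobian with respect to $\Xi$. Define

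$$s_-=\min_{\|x\|=1}\|\Sigma_0^{1/2}B'K^{-1/2}x\|,\qquad s_+=\max_{\|x\|=1}\|\Sigma^{1/2}B'K^{-1/2}x\|,$$

and let $\mathcal O=\{s_->1/4,\ s_+<4\}$. On this open set, $H=B\Sigma_0B'$ satisfies

$$\frac{\operatorname{tr}(\Sigma^2)}{16}I_d\preceq\frac K{16}\preceq H\preceq B\Sigma B'\preceq16K.\tag{7}$$

We use the following known identity.

**Lemma A.1** ([3]). *Let $\xi\sim N_N(0,I_N)$. Let $V:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz, with $V(\xi)$ and $\nabla V(\xi)$ square integrable. Then*

$$E[(\xi'V-\operatorname{div}V)^2]=E\|V\|^2+E\operatorname{tr}\{(\nabla V)^2\}\le E\|V\|^2+E\|\nabla V\|^2.$$

**Lemma A.2.** *Suppose that $h\le1/10$ and $r\ge C_0d$, with $C_0$ sufficiently large. Let $T$ be a locally Lipschitz function of $B$ whose derivative grows at most linearly. Let $V_1,\dots,V_d:\mathcal O\to\mathbb R^{d\times p}$ be locally Lipschitz. Suppose that, almost surely on $\mathcal O$, the derivative of $T$ vanishes in each of the directions*

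$$e_iu'-V_i\Sigma_0^{1/2}\qquad(i=1,\dots,d).\tag{8}$$

*Then*

$$\Delta(T)\lesssim e^{-cr}+\Bigl\{E\Bigl[1_{\mathcal O}\sum_{i=1}^d\bigl(\|V_i\|^2+\|\nabla_\Xi V_i\|^2\bigr)\Bigr]\Bigr\}^{1/2}.$$

*Proof.* We may assume that the right-hand side is finite.

*Step 1: a cutoff.* For $\Sigma_*\in\{\Sigma_0,\Sigma\}$ and a unit vector $x$, put $\phi=\|\Sigma_*^{1/2}B'K^{-1/2}x\|$. This is an $r^{-1/2}$-Lipschitz function of $(z,\Xi)$. Since $H=B\Sigma B'-yy'$, definition (5) gives $1-h\le E\phi^2\le1$. The Gaussian concentration and Poincaré inequalities [5] give

$$P(|\phi-E\phi|>1/20)\le2e^{-r/800},\qquad \operatorname{Var}(\phi)\le1/r.$$

For $r\ge12$, it follows that $P(|\phi^2-E\phi^2|>1/5)\le2e^{-r/800}$.

The unit sphere has a $1/4$-net with at most $9^d$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [18, section 4.4]. Hence $s_-^2\ge1/2$ and $s_+^2\le7/5$, except with probability $4\cdot9^de^{-r/800}\le4e^{-cr}$. Define

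$$\chi=\max\bigl\{0,\min\{1,\ 6s_--2,\ 3-s_+\}\bigr\}.$$

This function is $6r^{-1/2}$-Lipschitz, and its closed support lies in $\mathcal O$. It equals 1 except with probability $4e^{-cr}$, and its gradient vanishes almost everywhere on $\{\chi=1\}$. Therefore

$$E[1-\chi]+E\|\nabla_z\chi\|\lesssim e^{-cr}.\tag{9}$$

*Step 2: Stein's equation.* Let $\psi(x,b)$ be a smooth, compactly supported function with values in $[0,1]$, and put $\bar\psi(b)=E\psi(z,b)$. The number $\Delta(T)$ is the supremum of $|E[\psi(z,T)-\bar\psi(T)]|$ over such functions. With $\tilde z\sim N_d(0,I_d)$, define

$$G(x,b)=\int_0^1E\bigl[(\nabla_x\psi)(sx+\sqrt{1-s^2}\,\tilde z,\ b)\bigr]ds.$$

Differentiating $E\psi(sx+\sqrt{1-s^2}\,\tilde z,b)$ in $s$ and integrating by parts shows that

$$\psi(x,b)-\bar\psi(b)=x'G(x,b)-\operatorname{div}_xG(x,b).\tag{10}$$

The integrand defining $G$ equals $(1-s^2)^{-1/2}E[\tilde z\,\psi(sx+\sqrt{1-s^2}\,\tilde z,b)]$. The last expectation has norm at most $(2\pi)^{-1/2}$. Thus $\|G\|\le\sqrt{\pi/8}<1$. The first derivatives of $G$ are also bounded.

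*Step 3: cancellation.* Put $\gamma_i=G_i(z,T)$, regarded as a function of $(z,\Xi)$. By (6) and (8), the derivative of $T$ with respect to $z_i$ equals its derivative with respect to $\Xi$ along $V_i$. The chain rule therefore gives

$$(\partial_{x_i}G_i)(z,T)=\partial_{z_i}\gamma_i-\langle V_i,\nabla_\Xi\gamma_i\rangle$$

almost surely on $\mathcal O$. Substitute this into (10), multiply by $\chi$, and integrate by parts in $z$ and in $\Xi$. We obtain

$$E[\chi\{\psi(z,T)-\bar\psi(T)\}]=\sum_iE[\gamma_i\,\partial_{z_i}\chi]+\sum_iE[\gamma_iD_i],$$

where $D_i=\langle\Xi,\chi V_i\rangle-\operatorname{div}_\Xi(\chi V_i)$ and $\chi V_i$ is extended by zero outside $\mathcal O$.

Since $\sum_i\gamma_i^2\le1$, the absolute value of the right-hand side is at most $E\|\nabla_z\chi\|+(\sum_iED_i^2)^{1/2}$. Lemma A.1, applied conditionally on $z$, gives

$$ED_i^2\lesssim E\bigl[1_{\mathcal O}(\|V_i\|^2+\|\nabla_\Xi V_i\|^2)\bigr].$$

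Removing $\chi$ from the left-hand side costs at most $E[1-\chi]$. Now (9) completes the proof. □

## Appendix 3: Proof of Theorem 1

**Proof of (i).** We may assume $h\le1/10$, since otherwise the bound is trivial for large $C$. On $\mathcal O$, put

$$B_0=B\Sigma_0^{1/2},\qquad \beta=B_0'H^{-1}y,\qquad V_i=e_i\beta'.$$

The direction (8) is $\dot B=e_i(u-\Sigma_0^{1/2}\beta)'$. Since $B(u-\Sigma_0^{1/2}\beta)=y-y=0$, we have $B\dot B'=O$. The derivative of $T=BB'$ in this direction is therefore zero. By (7),

$$\|V_i\|^2=\|\beta\|^2=y'H^{-1}y\le16\,y'K^{-1}y.\tag{11}$$

A change $\dot\Xi$ in $\Xi$ produces $\dot B_0=\dot\Xi\Sigma_0$ and $\dot y=\dot\Xi\Sigma_0^{1/2}u$. Differentiating $\beta=B_0'(B_0B_0')^{-1}y$ gives

$$\dot\beta=(I_p-B_0'H^{-1}B_0)\Sigma_0\dot\Xi'H^{-1}y+B_0'H^{-1}\dot\Xi(\Sigma_0^{1/2}u-\Sigma_0\beta).$$

The two terms are orthogonal, and $I_p-B_0'H^{-1}B_0$ is a projection. Summing their squared norms over the coordinate directions of $\Xi$, we get

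$$\|\nabla_\Xi\beta\|^2\le\operatorname{tr}(\Sigma^2)\|H^{-1}y\|^2+2\operatorname{tr}(H^{-1})\bigl(u'\Sigma u+\sigma_1^2\|\beta\|^2\bigr).$$

By (5) and (7),

$$\operatorname{tr}(\Sigma^2)\|H^{-1}y\|^2\le16\|\beta\|^2,\qquad \operatorname{tr}(H^{-1})\,u'\Sigma u\le16h,\qquad \operatorname{tr}(H^{-1})\,\sigma_1^2\le\frac{16d}r\le16.$$

Hence $\|\nabla_\Xi V_i\|^2\lesssim\|\beta\|^2+h$ on $\mathcal O$. By (11), $E[1_{\mathcal O}\|\beta\|^2]\le16h$. Lemma A.2 now proves (i).

**Proof of (ii).** Neither $h$ nor $\Delta(BB')$ depends on the choice of $U$. Choose $U$ so that the last $m_0=d-\operatorname{rank}(M)\ge2$ rows of $M$ vanish, and put $m=\lfloor m_0/2\rfloor\ge d/6$. Subscripts 1 and 2 will denote the first $d-m$ rows and the last $m$ rows. The matrix $K$ is block diagonal for this partition. The first block contains at least $m$ zero rows of $M$, so $\operatorname{tr}(K_1^{-1})\ge\operatorname{tr}(K^{-1})/2$. Define

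$$\bar y=E[y_1\mid z]=\mu_1+\|u\|^2z_1,\qquad b=K_1^{-1}\bar y,\qquad q=B_1'b,\qquad \zeta=z_2'B_2B_1'b.$$

The variable $\zeta$ is a function of $(z,BB')$ and is odd in $z_2$. Under the product law, it is therefore symmetric about zero. Under the true law, (6) gives

$$\zeta=\zeta_1+\zeta_2,\qquad \zeta_1=\|z_2\|^2\,y_1'K_1^{-1}\bar y,\qquad \zeta_2=z_2'\Xi_2\Sigma_0^{1/2}q.$$

The mean of the first term is

$$E\zeta_1=m\{\mu_1'K_1^{-1}\mu_1+\|u\|^4\operatorname{tr}(K_1^{-1})\}\ge\frac{mh}{2\omega}.\tag{12}$$

We next bound the second moments. Every normal vector $x$, centered or not, satisfies $E\|x\|^4\le3(E\|x\|^2)^2$. Each of the normal vectors

$$K_1^{-1/2}y_1,\qquad K_1^{-1/2}\bar y,\qquad (u'\Sigma u)^{1/2}K_1^{-1/2}z_1$$

has mean squared norm at most $h$. The Cauchy–Schwarz inequality thus gives $E\zeta_1^2\le9m^2h^2$. Moreover,

$$E[q'\Sigma q\mid z_1]\le2b'K_1b+2(u'\Sigma u)(z_1'b)^2\le2(\bar y'K_1^{-1}\bar y)\{1+(u'\Sigma u)z_1'K_1^{-1}z_1\}.$$

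Hence $E\zeta_2^2=mE[q'\Sigma_0q]\le m(2h+6h^2)$.

Both $\zeta_1$ and $\zeta_2$ are polynomials of degree at most four in normal variables. For such polynomials, the $L^4$ norm is at most nine times the $L^2$ norm [7, Theorem 5.10]. Therefore

$$E[|\zeta_1|(\zeta_1^2+\zeta_2^2)]\lesssim(mh)^2(1+mh).\tag{13}$$

Changing the sign of $\Xi_2$ fixes $\zeta_1$ and changes the sign of $\zeta_2$. Also, $|\sin x\cos x'-x|\le|x|(x^2+x'^2)$ for real $x$ and $x'$. For $s>0$, (12) and (13) therefore give

$$E\sin(s\zeta)=E[\sin(s\zeta_1)\cos(s\zeta_2)]\ge s\,mh\Bigl\{\frac1{2\omega}-C's^2mh(1+mh)\Bigr\}$$

with an absolute constant $C'$. The same expectation is zero under the product law. Taking $s^{-2}=4C'\omega\,mh(1+mh)$, we conclude that

$$2\Delta(BB')\ge E\sin(s\zeta)\gtrsim\omega^{-3/2}\sqrt{\frac{mh}{1+mh}}.$$

Since $m\ge d/6$, this proves (ii). □

## Appendix 4: Proof of Theorem 2

In this appendix, $\lesssim$ hides constants that depend only on $\eta=C_1/C_2$ and $\delta$.

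*Step 1: the linear representation.* Take $U=X(X'X)^{-1/2}$, and put

$$W=nC_1(X'X)^{-1},\qquad \Psi=\sqrt{nC_1}\,\Theta,\qquad \varphi(x)=n\lambda\bigl\{1-e^{-x/(a\sqrt{nC_1})}\bigr\}.$$

Then $\eta I_k\preceq W\preceq I_k$ and $-(1-\delta)\le\varphi''\le0$. Up to a constant,

$$nQ_n=\tfrac12\|B-W^{-1/2}\Psi\|^2+\sum_j\varphi(\|\psi_j\|).$$

This function is $\delta$-strongly convex, because $\varphi(x)+(1-\delta)x^2/2$ is convex and nondecreasing. Its minimizer, again denoted by $\Psi$, is therefore a $(\delta\sqrt\eta)^{-1}$-Lipschitz function of $B$. The minimizer is characterized by the following conditions on the rows $\gamma_j$ of $\Gamma=W^{-1/2}B-W^{-1}\Psi$:

$$\gamma_j=\varphi'(\|\psi_j\|)\frac{\psi_j}{\|\psi_j\|}\ \text{ if }\psi_j\ne0,\qquad \|\gamma_j\|\le\varphi'(0)\ \text{ if }\psi_j=0.\tag{14}$$

The matrix $F$ with rows $f_j$ equals $\Psi+\Gamma$. Its Lipschitz constant is $\lesssim1$ as a function of $B$, and $\lesssim\sigma_1^{1/2}$ as a function of $\Xi$.

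The function $x+\varphi'(x)$ has derivative in $[\delta,1]$. By (14), $\|\psi_j\|$ is thus a nondecreasing, $\delta^{-1}$-Lipschitz function of $\|f_j\|$. Hence $\psi_j=s_jf_j$ with $s_j=s(\|f_j\|)$, where the function $s$ satisfies

$$0\le s(x)\le1,\qquad |s'(x)|\le(\delta x)^{-1}\ \text{ almost everywhere}.\tag{15}$$

Let $S=\operatorname{diag}(s_1,\dots,s_k)$. Then

$$W^{1/2}B=\Psi+W\Gamma=JF,\qquad J=I_k-(I_k-W)(I_k-S).$$

The subtracted matrix has operator norm at most $1-\eta$. Therefore

$$F=RB,\qquad R=J^{-1}W^{1/2},\qquad \|R\|_{\rm op}\le\eta^{-1},\qquad \|R^{-1}\|_{\rm op}\le2\eta^{-1/2}.\tag{16}$$

Since $R^{-1}$ is affine in $S$, a change $\dot S$ produces changes in $R^{-1}$ and $R$ of operator norm $\lesssim\|\dot S\|$. Finally, $\hat\Theta=(nC_1)^{-1/2}SRB$ and $\hat A=\{j:\|f_j\|>\varphi'(0)\}$. This proves $T_0$-linearity.

*Step 2: the cancelling directions.* Since $u'\Sigma u\le\sigma_1^2$, definition (5) gives

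$$h\le\frac{\|\mu\|^2}{\operatorname{tr}(\Sigma^2)}+\frac dr.\tag{17}$$

The claimed bound is thus trivial unless $h\le1/10$ and $r\ge C_0k$, which we now assume. Put $\xi_j=\Sigma_0^{1/2}f_j$. On $\mathcal O$, (7) and (16) give

$$\|\xi_j\|^2=(RHR')_{jj}\gtrsim\operatorname{tr}(\Sigma^2),\qquad \|\xi_j\|^2\ge\frac{f_j'\Sigma f_j}{256}.\tag{18}$$

Let $Z$ be the matrix with rows $\beta_j=(f_j'u)\xi_j/\|\xi_j\|^2$, and define

$$V_i=R^{-1}\operatorname{diag}(Re_i)Z.$$

Let $\dot B$ be the direction (8). The $j$-th row of $R\dot B$ is $R_{ji}(u-\Sigma_0^{1/2}\beta_j)$, which is orthogonal to $f_j$. There is therefore a smooth curve $F(\epsilon)$ with constant row norms that passes through $F$ at $\epsilon=0$ with velocity $R\dot B$.

Keep $S$ and $R$ fixed, and put $B(\epsilon)=R^{-1}F(\epsilon)$ and $\Psi(\epsilon)=SF(\epsilon)$. The corresponding matrix $\Gamma$ is $(I_k-S)F(\epsilon)$, so (14) continues to hold. Hence $\Psi(\epsilon)$ is the minimizer for $B(\epsilon)$, and $T_0$ is constant along the curve. Since $T_0$ is Lipschitz and $B$ has a density, the derivative of $T_0$ in the direction $\dot B$ exists and vanishes almost surely on $\mathcal O$.

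*Step 3: the size of the directions.* For $k\times k$ matrices $R_1,R_2$ and a $k\times p$ matrix $Z_1$,

$$\sum_i\|R_1\operatorname{diag}(R_2e_i)Z_1\|^2\le\|R_1\|_{\rm op}^2\|R_2\|_{\rm op}^2\|Z_1\|^2.$$

Apply this to $V_i$ and to the three terms in each of its partial derivatives. We obtain, almost surely on $\mathcal O$,

$$\sum_i\bigl(\|V_i\|^2+\|\nabla_\Xi V_i\|^2\bigr)\lesssim\Bigl(1+\sum_j\|\nabla_\Xi s_j\|^2\Bigr)\|Z\|^2+\|\nabla_\Xi Z\|^2.\tag{19}$$

By (18), $\|f_j\|^2\gtrsim\operatorname{tr}(\Sigma^2)/\sigma_1$. Together with (15), this gives $\|\nabla_\Xi s_j\|^2\lesssim1/r$. The factor multiplying $\|Z\|^2$ in (19) is thus $\lesssim1$.

Next we bound $\nabla_\Xi\xi_j$. On the subspace of directions $\dot\Xi$ in which the derivative of $S$ vanishes, we have $\dot\xi_j=\Sigma_0\dot\Xi'R'e_j$. This subspace contributes $\lesssim\operatorname{tr}(\Sigma^2)$ to $\|\nabla_\Xi\xi_j\|^2$. Its orthogonal complement has dimension at most $k$, and it contributes $\lesssim k\sigma_1^2$ by the Lipschitz bound on $F$. Since $k\le r$,

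$$\|\nabla_\Xi\xi_j\|^2\lesssim\operatorname{tr}(\Sigma^2)\lesssim\|\xi_j\|^2.$$

The derivative of $\xi\mapsto\xi/\|\xi\|^2$ is $\|\xi\|^{-2}$ times an orthogonal matrix. Also, $\|\nabla_\Xi(f_j'u)\|^2\lesssim\sigma_1\|u\|^2\le\sigma_1^2$. Consequently,

$$\|\nabla_\Xi\beta_j\|^2\le\frac{2\|\nabla_\Xi(f_j'u)\|^2+2\|\beta_j\|^2\|\nabla_\Xi\xi_j\|^2}{\|\xi_j\|^2}\lesssim\frac1r+\|\beta_j\|^2.$$

Thus (19) is $\lesssim\|Z\|^2+k/r$.

Finally, $\|Z\|^2=\sum_j(f_j'u)^2/\|\xi_j\|^2$ and $Fu=Ry$. The two inequalities in (18) give

$$E[1_{\mathcal O}\|Z\|^2]\lesssim\min\Bigl\{\tilde h,\ \frac{E\|y\|^2}{\operatorname{tr}(\Sigma^2)}\Bigr\},\qquad \frac{E\|y\|^2}{\operatorname{tr}(\Sigma^2)}\le\frac{\|\mu\|^2}{\operatorname{tr}(\Sigma^2)}+\frac kr.$$

Since $e^{-cr}\lesssim r^{-1/2}$, Lemma A.2 proves Theorem 2. □

## Appendix 5: Proof of Corollary 1

Under (C3), both $r$ and $\operatorname{tr}(\Sigma^2)$ have order $p$. All four bounds are trivial if $r<C_0d$, and $e^{-cr}=O(p^{-1/2})$. Since $d\le n$ and $\|\mu\|=\|X\Theta^*u\|$, statement (i) follows from (17) and Theorems 1 and 2.

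For (ii), let $u_i$, $h_i$ and $\tilde h_i$ correspond to $v=e_i/\sqrt{\Sigma_{ii}}$. Let $\kappa$ be the condition number of $\Sigma$. Then

$$\sum_{i=1}^pu_iu_i'=\Sigma\{\operatorname{diag}(\Sigma)\}^{-1}\Sigma\preceq\kappa\Sigma.$$

The definitions of $h$ and $\tilde h$ give $\sum_ih_i\le\kappa d$ and $\sum_i\tilde h_i\le\kappa k$. Averaging the bounds of Theorems 1 and 2 by Jensen's inequality proves (ii). □

## Appendix 6: Proof of Theorem 3

Let $b_j$ denote the rows of $B$. In (i) and (ii), take $U=X/\sqrt n$. The objective function then separates over the rows, and $j\in\hat A$ if and only if $\|b_j\|^2>n\lambda^2a^{-2}$. A selected row of the refit is $b_j/\sqrt n$.

**Proof of (i).** We have $\|b_1\|^2=(\sqrt n+z_1)^2+\chi^2_{p-1}$ with independent terms. Jointly with $z_1$,

$$\frac{\|b_1\|^2-n-p}{\sqrt n}\xrightarrow{d}2z_1+\sqrt{2\tau}\,\tilde z,$$

where $\tilde z$ is an independent standard normal variable. The correlation between $z_1$ and the limit is $\sqrt{2/(2+\tau)}$. The bivariate normal orthant formula proves (i).

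**Proof of (ii).** The numerator is the sum of the independent, identically distributed variables $(z_j^2-1)1\{\|b_j\|^2>p\}$. By exchangeability of the coordinates of $b_j$, their common mean is

$$p^{-1}E[(\chi_p^2-p)_+]=(\pi p)^{-1/2}\{1+o(1)\}.$$

Their variance tends to 1, and their fourth moments are bounded. Since $\hat k_0/k\to1/2$ in probability, Lyapunov's central limit theorem proves (ii).

**Proof of (iii).** Put $m=d-1$, and note that $m\to\infty$. Let $U=(q_0,\dots,q_m)$ have orthonormal columns. For a number $\epsilon>0$ to be chosen, let the columns of $X$ be

$$\sqrt n\,q_0\qquad\text{and}\qquad\sqrt n(q_i\pm\epsilon q_0)\quad(i=1,\dots,m).$$

Let the row of $\Theta^*$ for $q_0$ be $e_1$, and let all other rows be zero. Then $b_0\sim N_p(\sqrt n\,e_1,I_p)$ and $b_i\sim N_p(0,I_p)$ for $i\ge1$, independently and for every $\epsilon$.

Put $\Psi=\sqrt n\,\Theta$ and $\varphi(x)=n\lambda\{1-e^{-x/(a\sqrt n)}\}$. Up to a constant, $nQ_n$ equals

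$$Q^\epsilon=\frac12\Bigl\|b_0-\psi_0-\epsilon\sum_{i=1}^m(\psi_i^+-\psi_i^-)\Bigr\|^2+\varphi(\|\psi_0\|)+\sum_{i=1}^m\Bigl\{\frac12\|b_i-\psi_i^+-\psi_i^-\|^2+\varphi(\|\psi_i^+\|)+\varphi(\|\psi_i^-\|)\Bigr\}.$$

With probability tending to 1, $\|b_i\|>\varphi'(0)=\sqrt p/2$ for all $i\ge0$, and $b_0'b_i\ne0$ for all $i\ge1$. Fix $n$ and such a matrix $B$, and let $\epsilon\to0$.

The function $\|b_i-\psi\|^2/2+\varphi(\|\psi\|)$ has a unique minimizer $s_ib_i$ with $0<s_i<1$. Its minimum $\kappa_i$ is less than $n\lambda$. Since $\varphi$ is increasing and strictly subadditive, $Q^0$ has exactly $2^m$ minimizers. In each of them, $\psi_0=s_0b_0$, one member $\psi_i^{\varsigma_i}$ of the $i$-th pair equals $s_ib_i$, and the other member is zero. Here $\varsigma_i\in\{+1,-1\}$.

We check that minimizers of $Q^\epsilon$ exist and remain bounded as $\epsilon\to0$. Clearly $\limsup_{\epsilon\to0}\inf Q^\epsilon\le\sum_{l=0}^m\kappa_l$. Consider a sequence along which $Q^\epsilon$ is bounded. If one member of the $i$-th pair tends to infinity, then so does the other, and

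$$\liminf Q^\epsilon\ge2n\lambda+\sum_{l\ne0,i}\kappa_l>\sum_{l=0}^m\kappa_l.$$

If all pairs remain bounded, then so does $\psi_0$. Thus, for small $\epsilon$, the sublevel sets at a level slightly above $\sum_l\kappa_l$ are nonempty and lie in a fixed ball.

On that ball,

$$Q^\epsilon=Q^0-\epsilon\,(b_0-\psi_0)'\sum_i(\psi_i^+-\psi_i^-)+O(\epsilon^2).$$

Every limit point of minimizers therefore minimizes $Q^0$. Comparing with the other minimizers of $Q^0$ shows that it also maximizes $(1-s_0)\sum_i\varsigma_is_i\,b_0'b_i$. Hence $\varsigma_i=\operatorname{sign}(b_0'b_i)$.

The other member of each pair is exactly zero for small $\epsilon$. If both members were nonzero, their stationarity equations would give

$$\varphi'(\|\psi_i^+\|)-\varphi'(\|\psi_i^-\|)=O(\epsilon),$$

which contradicts $\varphi'(s_i\|b_i\|)<\varphi'(0)$. By dominated convergence, we can choose a nonrandom $\epsilon=\epsilon_n$ such that, with probability tending to 1, the selected columns are exactly $\sqrt n\,q_0$ and $\sqrt n(q_i+\varsigma_i\epsilon q_0)$, $i=1,\dots,m$.

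Let $w$ have entry 0 for $q_0$ and entry $\pm1$ for $q_i\pm\epsilon q_0$. On the event just described, the refit satisfies

$$\hat\sigma t=m^{-1/2}\sum_{i=1}^mz_i\operatorname{sign}(b_0'b_i).$$

Given $b_0$, the summands are independent and identically distributed. They have second moment 1, a bounded third absolute moment, and mean $\gamma\sqrt{2/\pi}$, where $\gamma=e_1'b_0/\|b_0\|$. We have $\sqrt m\,\gamma\to\sqrt\nu$ and $\hat\sigma\to1$ in probability. The Berry–Esseen theorem, applied conditionally on $b_0$, proves (iii). □

## References

[1] Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica*, **28**, 43–62.

[2] Bellec, P. C. and Romon, G. (2021). Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828.

[3] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, **49**, 1864–1903.

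[4] Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.*, **41**, 802–837.

[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, Oxford.

[6] Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, **23**, 397–423.

[7] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

[8] Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.*, **44**, 907–927.

[9] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press, Cambridge.

[10] Nualart, D. (2006). *The Malliavin Calculus and Related Topics (Second Edition)*. Springer, Berlin.

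[11] Ohishi, M., Yanagihara, H. and Fujikoshi, Y. (2020). A fast algorithm for optimizing ridge parameters in a generalized ridge regression by minimizing a model selection criterion. *J. Statist. Plann. Inference*, **204**, 187–205.

[12] Panigrahi, S., Stewart, N., Sripada, C. and Levina, E. (2024). Selective inference for sparse multitask regression with applications in neuroimaging. *Ann. Appl. Stat.*, **18**, 445–467.

[13] Pötscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. *J. Multivariate Anal.*, **100**, 2065–2082.

[14] Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory*, **66**, 302–323.

[15] Sekino, T., Oda, R. and Wakaki, H. (2025). Group exponential penalized estimation in high-dimensional multivariate linear regression. Preprint, Hiroshima University.

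[16] Sheffet, O. (2015). Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.

[17] Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.*, **46**, 679–710.

[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

[19] Wang, Y., Fan, Q. and Zhu, L. (2018). Variable selection and estimation using a continuous approximation to the $\ell_0$ penalty. *Ann. Inst. Statist. Math.*, **70**, 191–214.

[20] Yang, F., Barber, R. F., Jain, P. and Lafferty, J. (2016). Selective inference for group-sparse linear models. *Advances in Neural Information Processing Systems*, **29**.

[21] Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naive approach to high-dimensional inference. *Statist. Sci.*, **36**, 562–577.

[22] Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *Ann. Statist.*, **51**, 1666–1691.
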